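\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\ex}{{\rm e}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\inter}{int}

\title{\LARGE\bf Output synchronization of heterogeneous nonlinear agents:\\
a short proof via complete trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the output synchronization theorem of Isidori, Marconi and Casadei. The setting is theirs: weakly minimum-phase agents of relative degree one, a fixed directed graph with a root, a globally Lipschitz exosystem in observability form, and compact sets of initial conditions. The proof has two steps. In the first, one quadratic estimate shows that the coupled reference generators converge to a solution of the exosystem; input-to-state stability is not needed. In the second, the local tracking errors are shown to vanish by inspecting a limit trajectory at an instant where its error is largest. This replaces the converse Lyapunov and small-gain theorems on which the known proof rests.
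\end{abstract}

\section{Introduction}

The synchronization of systems that exchange only relative information has a large literature, for which we refer to \cite{Wieland}. Linear networks are treated, for instance, in \cite{SS,SSB,Tuna,WSA}, and networks of identical nonlinear systems in \cite{AAC,AJT,Hale,Wu}. For non-identical nonlinear agents, a basic result is due to Isidori, Marconi and Casadei \cite{IMC}. They give each agent a copy of a globally Lipschitz exosystem in observability form, and prove that a high-gain coupling of the scalar outputs synchronizes these copies over any connected directed graph. They then attach a regulator to each agent and conclude, for weakly minimum-phase agents of relative degree one, that output consensus is achieved semiglobally. Our purpose is to prove both conclusions, for the same controller structure and coupling gain, by a simpler route.

The first step is carried out in \cite{IMC} by putting the network in triangular form, importing a Hurwitz lemma from the linear theory, perturbing it, and applying input-to-state stability (ISS) to a cascade. The second step, which holds most of the difficulty, is quoted from Marconi, Praly and Isidori \cite{MPI}. Their proof, the simplest we know in this generality, goes through a converse Lyapunov theorem for compact attractors, a local ISS estimate, a practical stabilization theorem and a small-gain argument. It also requires an invariant graph to be constructed and proved asymptotically stable. The alternative regulators of \cite{BI04,MPI2} need additional hypotheses.

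None of these tools is used below. For the generators we differentiate one quadratic form and apply Gronwall's inequality. The saving here is modest, but the ISS hypothesis is reduced to asymptotic stability, and the consensus trajectory is shown to be an exact solution of the exosystem. The main saving is in the second step. Let $r$ be the asymptotic amplitude of a tracking error $e$. Some limit trajectory, defined for all real times, satisfies $|e(t)|\le r=|e(0)|$, and hence $\dot e(0)=0$. At that instant the stabilizing feedback exactly cancels the error of the internal model. The latter is at most $\rho(r)$, for a function $\rho$ that is known in advance and tends to zero with $r$. A feedback larger than $\rho$ therefore forces $r=0$.

Several ingredients are borrowed. The Riccati gain comes from \cite{SSB,Tuna} and the scaling from high-gain observers \cite{GK}. Quadratic forms with one factor for the graph and one for the node are standard \cite{Wu}, and it is classical that fast transverse contraction yields an asymptotic phase \cite{Fen}. The regulator and its change of variables are those of \cite{MPI}. The dimension count in Proposition~\ref{p:im} is a Lipschitz version of the one in \cite{AP,MPI}, which goes back to \cite{Coron}; the dimension $2n+1$ for generic real pairs is found in \cite{BABS}. Limit sets were brought into regulation theory in \cite{BI03}, and our use of them is related to asymptotic gains \cite{Teel} and to the fluctuation lemma of \cite{HHG}. What we contribute is the resulting proof, in particular that of Theorem~\ref{t:reg}. Only textbook facts are used without proof.

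Section 2 states the problem. Sections 3 and 4 deal with the generators and with the agents, and the complete result is Theorem~\ref{t:main}. Section 5 works out two examples.

\section{Problem statement}

\subsection{Communication graphs}

The graph has $N\ge2$ nodes and constant weights $a_{kj}\ge0$, with $a_{kk}=0$. Node $k$ receives information from node $j$ when $a_{kj}>0$. The graph is {\em connected} if information can travel from some node, a {\em root}, to all the others. The Laplacian is given by
\[
(Lv)_k=\sum_j a_{kj}(v_k-v_j).
\]
Since $L1_N=0$, it induces a linear map $\bar L$ on the space $E=\R^N/\R1_N$ of vectors modulo constants. The eigenvalues of $\bar L$ are the remaining eigenvalues $\lambda_2,\dots,\lambda_N$ of $L$.

For a connected graph these have positive real parts. We recall the usual argument. Let $Lv=\lambda v+c1_N$ with $v$ nonconstant. If $\lambda\ne0$, we can make $c=0$ by adding a constant to $v$. An entry of largest modulus then gives $|\lambda-L_{kk}|\le L_{kk}$, so ${\rm Re}\,\lambda>0$. If $\lambda=0$, take $v$ real. Its largest and smallest entries give $c\ge0$ and $c\le0$. Thus $Lv=0$, and a node where $v$ is largest receives information only from such nodes. So $v$ is largest at the root, and likewise smallest there, which is impossible.

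\subsection{Problem formulation}

As in \cite[Section 4]{IMC}, the agents are in normal form with relative degree one,
\begin{equation}\label{agent}
\dot z_k=f_k(z_k,y_k),\qquad \dot y_k=q_k(z_k,y_k)+b_k(z_k,y_k)u_k ,
\end{equation}
where $z_k\in\R^{n_k-1}$ and $y_k,u_k\in\R$. The maps $f_k,q_k$ are locally Lipschitz, and $b_k$ is $C^1$ and positive. The exosystem is
\begin{equation}\label{exo}
\dot w=s(w)=Sw+B\phi(w),\qquad y^*=Cw,\qquad w\in\R^d,
\end{equation}
where $\phi$ is globally Lipschitz, $S$ has ones on its superdiagonal and zeros elsewhere, $B=(0,\dots,0,1)^T$ and $C=(1,0,\dots,0)$. For initial conditions in given compact sets, the controllers must keep all trajectories in a bounded set and achieve $y_k(t)-y^*(t)\to0$ for every $k$, uniformly in the initial conditions. The common signal $y^*$ may depend on those conditions.

\subsection{Structure of the local controllers}

The $k$-th controller is made of a reference generator
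\begin{equation}\label{gen}
\dot w_k=s(w_k)+K\sum_j a_{kj}(Cw_j-Cw_k)
\end{equation}
and of a regulator driven by the error $e_k=y_k-Cw_k$,
\begin{equation}\label{reg}
\dot\eta_k=\varphi_k(\eta_k)+G_k\kappa_k(e_k),\qquad
u_k=\gamma_k(\eta_k)+\kappa_k(e_k),\qquad \eta_k\in\R^{m_k}.
\end{equation}
The functions $\varphi_k,\gamma_k,\kappa_k$ are only required to be continuous. Solutions may thus fail to be unique, and our statements concern all of them. A solution is {\em complete} if it is defined on the whole real line, and $|\cdot|_W$ denotes the distance from a set $W$.

\section{Reaching consensus in a homogeneous network}

We begin with the generators, under two assumptions.

\begin{assumption}\label{a1}
The graph is connected.
\end{assumption}

\begin{assumption}\label{a2}
System \eqref{exo} has a compact invariant set $W$, and its solutions satisfy $|w(t)|_W\le\beta(|w(0)|_W,t)$ for a function $\beta$ of class $\mathcal{KL}$.
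\end{assumption}

Assumption~\ref{a2} is the zero-input case of the ISS hypothesis of \cite{IMC}. The gain is chosen as in that paper. Fix $a>0$ and $0<\mu\le\min_{i\ge2}{\rm Re}\,\lambda_i$. Let $P$ be the positive definite solution of
\begin{equation}\label{ric}
SP+PS^T-2\mu PC^TCP+aI=0,
\end{equation}
which exists because $(S,C)$ is observable, and set
\begin{equation}\label{gain}
K={\rm diag}(g,g^2,\dots,g^d)\,PC^T .
\end{equation}
Write ${\bf w}=(w_1,\dots,w_N)$ and $\delta=\max_{j,k}|w_j-w_k|$.

\begin{proposition}\label{p:gen}
Under Assumption~\ref{a1} there is $g^*$ such that, for each $g\ge g^*$, the following holds with a constant $c=c(g)$. To every solution of \eqref{gen}, \eqref{gain} there corresponds a solution $w^*$ of \eqref{exo} with
\begin{equation}\label{phase}
|w_k(t)-w^*(t)|\le c\,\ex^{-t}\delta(0),\qquad t\ge0,\quad k=1,\dots,N.
\end{equation}
\end{proposition}

\begin{corollary}\label{c:gas}
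Under Assumptions \ref{a1} and \ref{a2}, for each $g\ge g^*$ the invariant set ${\bf W}=\{(w,\dots,w):w\in W\}$ is globally asymptotically stable for \eqref{gen}, \eqref{gain}.
\end{corollary}

These two statements contain Proposition 1 and Corollary 1 of \cite{IMC}.

\medskip\noindent{\bf Proof.}
Take $\nu<\mu$ so close to $\mu$ that $aP^{-2}-2(\mu-\nu)C^TC\ge\varepsilon P^{-1}$ for some $\varepsilon>0$. The map $A=\nu I-\bar L$ is Hurwitz. Starting from any inner product $(\cdot,\cdot)$ on $E$, define
$\langle x,y\rangle=\int_0^\infty(\ex^{At}x,\ex^{At}y)\,dt$, so that $2\langle x,Ax\rangle=-(x,x)\le0$. In coordinates orthonormal for $\langle\cdot,\cdot\rangle$, this reads
\[
x^T\bar Lx\ge\nu|x|^2 .
\]

For $i=1,\dots,d$, let $x_i\in E$ be the class of $g^{-i}(w_{1,i},\dots,w_{N,i})$, and let $X$ be the matrix with columns $x_i$. Let $\psi\in E$ be the class of $g^{-d}(\phi(w_1),\dots,\phi(w_N))$. Then \eqref{gen} gives
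\[
\dot X=g\,(XS^T-\bar Lx_1CP)+\psi B^T .
\]
The norm of $E$ is equivalent to $\max_{j,k}|v_j-v_k|$, and $\phi$ is Lipschitz. Hence $|\psi|\le c_1g^{-d}\delta\le c_2|X|$, with constants independent of $g\ge1$. By \eqref{ric}, $P^{-1}S+S^TP^{-1}=2\mu C^TC-aP^{-2}$. Since $x_1=XC^T$, the function $V=\tr(XP^{-1}X^T)$ satisfies
\begin{align*}
\dot V&=g\tr\bigl(X(2\mu C^TC-aP^{-2})X^T\bigr)-2g\,x_1^T\bar Lx_1+2\psi^TXP^{-1}B\\
&\le-g\tr\bigl(X(aP^{-2}-2(\mu-\nu)C^TC)X^T\bigr)+c_0V\;\le\;-(\varepsilon g-c_0)V,
\end{align*}
with $c_0$ independent of $g\ge1$. Let $\ell$ be a Lipschitz constant of $s$, and put
\begin{equation}\label{gstar}
g^*=\max\{1,\,(c_0+2\ell+2)/\varepsilon\}.
\end{equation}
For fixed $g\ge g^*$, $\sqrt V$ is equivalent to $\delta$. So $\delta(t)$ and the coupling term $v=\dot w_1-s(w_1)$ are both bounded by $c_3\ex^{-(\ell+1)t}\delta(0)$, with $c_3=c_3(g)$.

Let $w^{[n]}$ be the solution of \eqref{exo} that agrees with $w_1$ at time $n$. Gronwall's inequality, run backward from that time, gives
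\[
|w_1(t)-w^{[n]}(t)|\le\int_t^n\ex^{\ell(r-t)}|v(r)|\,dr\le c_3\ex^{-t}\delta(0),\qquad 0\le t\le n .
\]
In particular $w^{[n]}(0)$ has a limit point. The solution $w^*$ starting there satisfies \eqref{phase} with $c=2c_3$.

For the corollary, let $r_0=|{\bf w}(0)|_{\bf W}$. Then $\delta(0)\le2r_0$ and $|w^*(0)|_W\le(1+2c)r_0$, whence
\[
|{\bf w}(t)|_{\bf W}\le\sqrt N\,\bigl[\beta((1+2c)r_0,t)+2c\,r_0\ex^{-t}\bigr].\qquad\triangleleft
\]

\section{Reaching consensus in a heterogeneous network}

Fix $g\ge g^*$. It remains to steer each $e_k$ to zero. Since the agents do not act on the generators, this can be done for one $k$ at a time. We use the weak minimum-phase hypothesis of \cite{IMC}, written in the coordinates $({\bf w},z_k)$.

\begin{assumption}\label{a3}
For each $k$, the system formed by the network \eqref{gen} and $\dot z_k=f_k(z_k,Cw_k)$ has a compact, asymptotically stable invariant set $\cA_k\subset{\bf W}\times\R^{n_k-1}$. Its domain of attraction $\cD_k$ contains the admissible initial values of $({\bf w},z_k)$.
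\end{assumption}

We say that a compact set $\cS$ {\em attracts} an open set $\cD\supset\cS$ if the solutions starting in any compact subset of $\cD$ remain in a compact subset of $\cD$ and approach $\cS$ uniformly. It is a basic fact of stability theory that the domain of attraction of an asymptotically stable compact set is open and is attracted in this sense; see \cite[Chapter V]{BS}, or \cite[Chapter 7]{GST} for vector fields that are only continuous.

Put $p=({\bf w},z_k)$, and drop the index $k$ from the error, the input and the regulator. The generators and the agent obey
\[
\dot p=f(p,e),\qquad \dot e=b(p,e)\,[u-\bar u(p,e)],
\]
where $b=b_k(z_k,Cw_k+e)$ and $\bar u=[C\dot w_k-q_k(z_k,Cw_k+e)]/b$, with $\dot w_k$ given by \eqref{gen}. To remove $\kappa$ from the equation for $\eta$, set
\[
\sigma(p,e)=\int_0^e\frac{dr}{b(p,r)},\qquad \chi=\eta-G\sigma(p,e),\qquad x=(p,\chi).
\]
Writing $\sigma_p=\partial\sigma/\partial p$, we have $\dot\sigma=u-\bar u+\sigma_pf$, and so $\dot\chi=\varphi(\eta)-G[\gamma(\eta)-\bar u+\sigma_pf]$. The closed loop thus takes the form
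\begin{equation}\label{loop}
\dot x=M(x,e),\qquad \dot e=b(p,e)\,[H(x,e)+\kappa(e)],
\end{equation}
where $M$ and $H=\gamma(\chi+G\sigma)-\bar u$ are continuous and do not depend on $\kappa$. At $e=0$ both $\sigma$ and $\sigma_p$ vanish. With $u^*(p)=\bar u(p,0)$, the system $\dot x=M(x,0)$ is therefore
\begin{equation}\label{zero}
\dot p=f(p,0),\qquad\dot\chi=\varphi(\chi)-G[\gamma(\chi)-u^*(p)],
\end{equation}
and $H(x,0)=\gamma(\chi)-u^*(p)$.

\medskip\noindent{\em Definition.}
The triplet $(\varphi,\gamma,G)$ has the {\em steady-state property} on an open set $\cD$ if, for system \eqref{zero}, some compact set $\cS$ attracts $\cD$ and $H(x(t),0)\equiv0$ along every complete solution contained in $\cS$. $\triangleleft$

\begin{theorem}\label{t:reg}
Let $(\varphi,\gamma,G)$ have the steady-state property on $\cD$. For every compact set of initial conditions in $\cD\times\R$ there is a continuous $\kappa$ such that the solutions of \eqref{loop} remain in a compact set and $e(t)\to0$ uniformly.
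\end{theorem}

\noindent{\bf Proof.}
Choose $R>0$ and a compact neighborhood $\cB\subset\cD$ of $\cS$ such that $\cB\times[-R,R]$ contains the initial conditions. Choose a compact set $\cK\subset\cD$ and $T>0$ such that the solutions of \eqref{zero} starting in $\cB$ remain in $\inter\cK$ and lie in $\inter\cB$ at time $T$. On $\cK\times[-R,R]$ we have bounds $|H|\le h$ and $b\ge b_0>0$. The Arzel\`a--Ascoli theorem and dominated convergence give the following fact.
\begin{itemize}
\item[$(*)$] If $\dot x_n=M(x_n,e_n)$, the pairs $(x_n,e_n)$ take values in $\cK\times[-R,R]$, and $e_n\to0$ almost everywhere, then a subsequence of $x_n$ converges locally uniformly to a solution of \eqref{zero}.
\end{itemize}

{\em Boundedness.} Suppose that $e\kappa(e)\le-\alpha e^2$ for all $e$, with $\alpha>h/R$. Consider a solution starting in $\cB\times[-R,R]$. As long as $x\in\cK$, the second equation of \eqref{loop} yields
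\[
|e(t)|\le\min\{R,\ h/\alpha+R\,\ex^{-b_0\alpha t}\}.
\]
We claim that, if $\alpha$ is large, then for every such $\kappa$ and every such solution, $x$ stays in $\cK$ on $[0,T]$ and $x(T)\in\cB$. Otherwise take counterexamples with $\alpha_n\to\infty$, each stopped when it first meets $\partial\cK$ or at time $T$, whichever comes first. We may assume that the stopping times converge. By $(*)$ we obtain a solution of \eqref{zero} starting in $\cB$ that meets $\partial\cK$ or is outside $\inter\cB$ at time $T$, a contradiction. Fix $\alpha$ as in the claim. Repeating the claim on successive intervals of length $T$ confines the solutions to $\cK\times[-R,R]$ for all $t\ge0$.

\smallskip
{\em Choice of $\kappa$.} Consider all continuous pairs $(x,e):\R\to\cK\times[-R,R]$ that satisfy the first equation $\dot x=M(x,e)$ of \eqref{loop}. Over these pairs, define
\[
\rho(r)=\sup\bigl\{\,|H(x(0),e(0))|\ :\ |e(t)|\le r\ \text{ for all }t\in\R\,\bigr\},
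\]
with $\sup\emptyset=0$. This function is bounded, nondecreasing and independent of $\kappa$. Moreover $\rho(r)\to0$ as $r\to0$. Indeed, by $(*)$, any sequence of pairs with $\sup|e_n|\to0$ has a subsequence along which $x_n$ tends to a complete solution $x$ of \eqref{zero} in $\cK$. Each point of this solution is reached from $\cK$ after arbitrarily long times, so it lies in $\cS$. Hence $H(x(0),0)=0$.

It follows that
\[
\kappa(e)=-\alpha e-\frac{\sgn e}{|e|}\int_{|e|}^{2|e|}\rho(r)\,dr,\qquad\kappa(0)=0,
\]
is continuous. It satisfies $e\kappa(e)\le-\alpha e^2$, and $|\kappa(e)|>\rho(|e|)$ for $e\ne0$.

\smallskip
{\em Convergence.} Let $r=\limsup_{t\to\infty}\sup|e(t)|$, the supremum being over all solutions of \eqref{loop} starting in $\cB\times[-R,R]$. Pick such solutions $(x_n,e_n)$ and times $t_n\to\infty$ with $|e_n(t_n)|\to r$. By Arzel\`a--Ascoli, a subsequence of $(x_n,e_n)(t_n+\cdot)$ converges to a complete solution of \eqref{loop} with $x(t)\in\cK$ and $|e(t)|\le r=|e(0)|$ for all $t$. Then $\dot e(0)=0$, so
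\[
|\kappa(e(0))|=|H(x(0),e(0))|\le\rho(r)=\rho(|e(0)|).
\]
By the choice of $\kappa$, this forces $r=0$. $\triangleleft$

\medskip
The asymptotic internal model property of \cite{IMC} provides an asymptotically stable compact set of \eqref{zero} on which $H(\cdot,0)=0$. It thus implies the steady-state property on the domain of attraction, and Theorem~\ref{t:reg} yields Theorem 2 of \cite{IMC}. Here, as in \cite{MPI}, from which that theorem is quoted, the domain has to contain the initial values of the shifted variable $\chi$.\footnote{Containing those of $\eta$ is not enough. For $\dot e=e+v$, $\dot\eta=-\eta+\eta^3+v$, the origin of the zero dynamics is asymptotically stable. But if $\eta(0)=0$ and $e$ decreases from $3$ to $0$, then $v\le0$, and $\dot\eta\le\dot e$ while $e\ge1$. So $\eta$ reaches $-2$ and then escapes.} This is no restriction for the triplet constructed next, whose domain is unlimited in $\chi$.

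\begin{proposition}\label{p:im}
Let Assumption~\ref{a3} hold. Let $n=d+n_k-1$ and $m\ge2n+1$, and let $\ell_k>0$ be a Lipschitz constant of $f(\cdot,0)$ on $\cA_k$. For almost every controllable pair $(F,G)\in\R^{m\times m}\times\R^m$ with the spectrum of $F$ in $\Pi=\{{\rm Re}\,\lambda<-\ell_k\}$, there is a continuous $\gamma$ such that, with $\varphi(\eta)=F\eta+G\gamma(\eta)$, the triplet $(\varphi,\gamma,G)$ has the steady-state property on $\cD_k\times\R^m$.
\end{proposition}

\noindent{\bf Proof.}
The second equation of \eqref{zero} is now the stable linear filter $\dot\chi=F\chi+Gu^*(p)$. By variation of constants, the product $\cS$ of $\cA_k$ with the closed ball of radius $\max_{\cA_k}|u^*|\int_0^\infty|\ex^{Ft}G|\,dt$ attracts $\cD_k\times\R^m$. Let $\Phi_t$ be the flow of $f(\cdot,0)$, and let $\cA$ be the compact set filled by its complete solutions in $\cA_k$. Along a complete solution in $\cS$ we have $p\in\cA$ and, since $\chi$ is bounded,
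\[
\chi=\tau(p):=\int_0^\infty\ex^{Ft}G\,u^*(\Phi_{-t}p)\,dt .
\]
So we need $\gamma\circ\tau=u^*$ on $\cA$. It suffices to show that $\tau(p)\ne\tau(p')$ for every pair in
\[
\Xi=\{(p,p')\in\cA\times\cA:\ u^*(p)\ne u^*(p')\}.
\]
In that case $\gamma$ is well defined on $\tau(\cA)$. It is continuous there because $\tau$ is continuous and $\cA$ is compact, and Tietze's theorem extends it to $\R^m$. Since $w_1=\dots=w_N$ on $\cA$, we may regard $\Xi$ as a subset of $\R^{2n}$.

For $\lambda\in\Pi$ and $\xi=(p,p')\in\Xi$, put
\[
\Delta(\lambda,\xi)=\int_0^\infty\ex^{\lambda t}\,[u^*(\Phi_{-t}p)-u^*(\Phi_{-t}p')]\,dt .
\]
If $v^TF=\lambda v^T$ with $v\ne0$, then $v^T(\tau(p)-\tau(p'))=(v^TG)\,\Delta(\lambda,\xi)$, and $v^TG\ne0$ by controllability. Hence $(F,G)$ can fail only if, for some $\xi\in\Xi$, all eigenvalues of $F$ are zeros of $\Delta(\cdot,\xi)$. We show that this confines the characteristic polynomial of $F$ to a null set.

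The function $\Delta(\cdot,\xi)$ is holomorphic. It is not identically zero, because $-\lambda\Delta(\lambda,\xi)\to u^*(p)-u^*(p')$ as $\lambda\to-\infty$. Writing $\Delta_j=\partial_\lambda^j\Delta$, we see that the zeros of $\Delta$ are covered by the sets $Z_j=\{\Delta_j=0,\ \Delta_{j+1}\ne0\}$, $j\ge0$. On $\cA$ the map $\Phi_{-t}$ has Lipschitz constant $\ex^{\ell_kt}$, so each $\Delta_j$ is Lipschitz in $\xi$, locally uniformly in $\lambda\in\Pi$. Near a given point of $Z_j$, the derivative $\Delta_{j+1}$ is close to a nonzero constant. Any two points $(\lambda,\xi),(\lambda',\xi')$ of $Z_j$ near it therefore satisfy
\[
|\lambda-\lambda'|\le c\,|\Delta_j(\lambda,\xi)-\Delta_j(\lambda',\xi)|
=c\,|\Delta_j(\lambda',\xi')-\Delta_j(\lambda',\xi)|\le c'|\xi-\xi'| .
\]
Countably many such neighborhoods cover the sets $Z_j$. Thus the zeros of $\Delta$ lie on the graphs of countably many bounded Lipschitz functions $\Lambda_i$, each defined on a subset of $\R^{2n}$.

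The characteristic polynomial of a failing $F$ is then of the form $\prod_{j=1}^m(\lambda-\Lambda_{i_j}(\xi))$. Its coefficient vector lies in one of countably many Lipschitz images of subsets of $\R^{2n}$, and these are null in $\R^m$ because $m>2n$. Finally, by pole placement, the map from $F$ to its characteristic polynomial is a submersion wherever $(F,G)$ is controllable. So the failing pairs form a null set. $\triangleleft$

\medskip
Proposition~\ref{p:im} takes the place of Proposition 2 of \cite{IMC}, where $m\ge2n+2$. It makes no claim that $\tau$ is differentiable or that its graph is stable, since Theorem~\ref{t:reg} needs neither. The optional constructive design in Proposition 3 of \cite{IMC}, which uses an extra hypothesis, is not needed either and is not reproved here. The two steps now combine to give the synchronization theorem.

\begin{theorem}\label{t:main}
Consider \eqref{agent}--\eqref{reg}, with $K$ given by \eqref{gain} and $g\ge g^*$, under Assumptions \ref{a1}--\ref{a3}. Let the admissible initial values of $\bf w$ and of all $z_k,y_k,\eta_k$ form compact sets, and choose the triplets $(\varphi_k,\gamma_k,G_k)$ as in Proposition~\ref{p:im}. Then there are continuous functions $\kappa_k$ such that all closed-loop trajectories remain in a bounded set and
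\[
\lim_{t\to\infty}|y_k(t)-Cw^*(t)|=0,\qquad k=1,\dots,N,
\]
uniformly in the initial conditions, where $w^*$ is a solution of \eqref{exo} depending only on ${\bf w}(0)$.
\end{theorem}

\noindent{\bf Proof.}
For each $k$, the initial values of $(p,\chi,e)$ form a compact subset of $\cD_k\times\R^m\times\R$. Theorem~\ref{t:reg} gives $\kappa_k$ for which these variables, and hence $y_k$ and $\eta_k$, remain bounded and $e_k\to0$ uniformly. Since $|y_k-Cw^*|\le|e_k|+|w_k-w^*|$, estimate \eqref{phase} completes the proof. $\triangleleft$

\section{Examples}

The constants of Section 3 can be computed by hand. Take $d=2$ and the directed cycle on three nodes with unit weights, as in \cite{IMC}, and let $\phi$ have Lipschitz constant $\ell_\phi$. The choice $\mu=1/2$, $a=1$ gives
\[
P=\begin{pmatrix}\sqrt3&1\\1&\sqrt3\end{pmatrix},\qquad K=\begin{pmatrix}\sqrt3\,g\\ g^2\end{pmatrix}.
\]
In the Euclidean inner product of $E\cong1_3^\perp$ we already have $x^T\bar Lx=\frac32|x|^2$, so this inner product can be used, with $\nu=\mu$. Then $|\psi|\le\ell_\phi|X|$ in the Frobenius norm, and we may take $\varepsilon=1/(1+\sqrt3)$, $c_0=3.1\,\ell_\phi$ and $\ell=1+\ell_\phi$. By \eqref{gstar}, estimate \eqref{phase} holds for all $g\ge11+14\,\ell_\phi$.

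The role of $\rho$ in Section 4 is visible in the system
\[
\dot x=-x^3+e,\qquad \dot e=x+\kappa(e).
\]
A linear feedback $\kappa(e)=-\alpha e$ leaves equilibria at $e=\pm\alpha^{-3/2}$. On the other hand, a bounded complete solution of the first equation with $|e|\le r$ has $|x|\le r^{1/3}$, so $\rho(r)\le r^{1/3}$. The proof of Theorem~\ref{t:reg} shows that $\kappa(e)=-\alpha e-e^{1/3}$ drives $e$ to zero from any given compact set, once $\alpha$ is large enough.

\section{Conclusions}

The synchronization theorem of \cite{IMC}, for weakly minimum-phase agents of relative degree one on a connected graph, has been proved by elementary means. The generators synchronize faster than solutions of the exosystem can separate, so they follow one such solution. Each regulator has to be correct only along complete trajectories of the zero dynamics, and the identity $\dot e=0$ at a point of largest error then yields convergence. As in \cite{MPI}, the functions $\gamma_k$ and $\kappa_k$ obtained in this generality are only guaranteed to be continuous, and the argument is one of existence.

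\end{document}
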